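\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\let\epsilon=\varepsilon
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pmi}{\mathrm{PMI}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Sample-optimal Learning of Random Noisy-or Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
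\maketitle

\begin{abstract}
A noisy-or network explains $n$ observed symptoms by $m$ hidden diseases, each present with probability $\rho$. Arora, Ge, Ma and Risteski learned random networks of this kind from polynomially many samples, up to an error that does not shrink with more data. They asked whether a subcubic number of samples could suffice.

We show that a nearly linear number suffices. For $\rho=\Theta(1/m)$, a polynomial-time algorithm recovers every weight to within any inverse-polynomial $\epsilon$ from $O(m\log n/\epsilon^2)$ samples, and it determines the diseases of every patient exactly. More generally, $O(\log n/(\rho\epsilon^2))$ samples suffice for polynomially small priors and up to about $\sqrt n$ diseases per patient. This is the rate of a learner who observes the diseases. Beyond $\sqrt n$ we pay an additive term, which is nearly linear in $m$ when $m\le n$ and cannot be removed in general under the bipartite planted clique conjecture. The number of diseases may be any polynomial in $n$.

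The main idea is to compute pointwise mutual information between patients, with the symptoms serving as samples. The resulting tensor has no systematic error: its entries count shared diseases exactly.
\end{abstract}

\section{Introduction}\label{s:intro}

Hiding some variables of a probabilistic model can make it harder to learn in two ways. The learner may need more time, and it may need more data. Moment methods solve the first problem for many latent variable models, but their sample bounds are often large polynomials in the dimension. This paper asks how much data is really needed for one of the basic nonlinear models.

A \emph{single-layer noisy-or network} has independent hidden bits $d_1,\dots,d_m\sim\Ber(\rho)$, called diseases, and observed bits $s_1,\dots,s_n$, called symptoms. It is specified by a nonnegative matrix $W\in\R^{n\times m}$. Given $d$, the symptoms are independent and
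\begin{equation}\label{eq:model}
\Pr[s_i=0\mid d]=\prod_{j=1}^m\exp(-W_{ij}d_j).
\end{equation}
The task is to recover $W$, up to the order of its columns, from the symptoms of $N$ independent patients. The standard example is the diagnostic network QMR-DT~\cite{Shwe}, which has about $600$ diseases and $4000$ symptoms. At that size, $m$ patient records are easy to collect and $n^3$ are out of reach.

Early guarantees relied on the structure of the graph. Kearns and Mansour~\cite{KM} bound the fan-in and the number of weight values. Halpern and Sontag~\cite{HS} take the graph as known, and Jernite, Halpern and Sontag~\cite{JHS} require it to be quartet-learnable. Identifiability of the graph from the exact distribution was studied more recently by Gu~\cite{Gu}.

Our starting point is the work of Arora, Ge, Ma and Risteski~\cite{AGMR} on \emph{random} networks. In their model the entries of $W$ are independent. Each is $0$ with probability $1-p$, where $p\le1/3$, and is otherwise a copy of a variable $\wt W\sim\mathcal D$ with
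\begin{equation}\label{eq:D}
0\le\wt W\le\nu_u,\qquad \E\exp(-\wt W^2)\le1-\nu_l,
\end{equation}
for constants $\nu_u,\nu_l>0$. Their main theorem assumes that $\rho pm$ is below a small constant, and recovers each column with relative $\ell_2$ error $\wt O(\rho\sqrt{pm})$ from $\mathrm{poly}(n,1/p,1/\rho)$ samples. Its proof also uses $n\gtrsim m\log n$ and $\rho=o(1/\log n)$. To our knowledge this is still the best published guarantee for the model. Their paper closes by asking whether the sample complexity can be made subcubic.

\paragraph{Our algorithm and analysis.}
We work in the same random model and answer this question.

\begin{theorem}[Informally stated]
Suppose that $\rho pm=O(1)$, $\rho=o(1/\log n)$ and $pn\ge C\log n$, and that $m$, $1/\rho$ and $1/\epsilon$ are polynomially bounded in $n$. From
\[
\wt O\Big(\frac1{\rho\epsilon^2}+\frac{m^2}{n}+m^{1/4}\Big)
\]
samples, a polynomial-time algorithm recovers every entry of $W$ to within $\epsilon$ and every column with relative $\ell_2$ error $O(\epsilon)$. If also $\rho\le m^{-\Omega(1)}$ and $\rho m\le c\sqrt{n/\log n}$, then $O(\log n/(\rho\epsilon^2))$ samples suffice.
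\end{theorem}

For $m\le n$ and $\rho\ge1/m$, the first bound is $\wt O(m/\epsilon^2)$. The second bound is optimal even for a learner who sees the diseases: up to a constant for entrywise error when $pn\ge n^{\Omega(1)}$, and up to $\log n$ for $\ell_2$ error. A condition like $pn\gtrsim\log n$ is needed just to ensure that every disease has a symptom.

The full statement, Theorem~\ref{thm:main}, also lets $\rho pm$ grow up to a small multiple of $\log(pn/\log n)$. In that range we show that the additive cost paid for $\rho m\gg\sqrt n$ has the right exponent, assuming that planted bicliques are hard to detect (Theorem~\ref{thm:hard}).

Several ingredients come from earlier work. The use of pointwise mutual information (PMI) for this problem, and its expansion in powers of $\rho$, are from~\cite{AGMR}. Grouping samples by a shared latent variable, and only then estimating parameters, comes from dictionary learning~\cite{AGM,AAN}. In particular, our clustering step follows Arora, Ge and Moitra~\cite{AGM}. Chen, Song, Tao and Zhang~\cite{CSTZ} compute intersection sizes from common zeros by inclusion--exclusion, in noiseless symmetric Boolean matrix factorization. Proposition~\ref{prop:patients} is a counterpart of their identity for noisy observations and unknown real weights. Sets of symptoms with a single common parent are the singly-coupled tuples of~\cite{HS,JHS}. The entrywise randomization in our hardness reduction is in the spirit of Ma and Wu~\cite{MW}.

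\section{Preliminaries and overview}\label{s:overview}

For a matrix $X$, we write $X_j$ for a column and $X^i$ for a row. Let $x_+=\max(x,0)$, applied entrywise to vectors. Logarithms are natural, and $\wt O$ hides powers of $\log n$. Put $F=1-\exp(-W)$ entrywise, $\wt F=1-e^{-\wt W}$, and
\[
\mu=\E\wt F,\qquad \mu_0=\nu_l/\max(1,\nu_u),\qquad \lambda=\rho pm\mu .
\]
By concavity, $1-e^{-w^2}\le\max(1,\nu_u)(1-e^{-w})$ on $[0,\nu_u]$. So \eqref{eq:D} gives $\mu_0\le\mu\le1$. We call $\lambda$ the \emph{load}: a typical symptom is absent with probability about $e^{-\lambda}$.

Let $D\in\{0,1\}^{N\times m}$ list the diseases of the $N$ patients. Let $Z\in\{0,1\}^{N\times n}$ record the \emph{absent} symptoms. Given $D$ and $W$, the entries of $Z$ are independent and
\begin{equation}\label{eq:Z}
\Pr[Z_{ti}=1\mid D,W]=\prod_{j=1}^m(1-D_{tj}F_{ij}).
\end{equation}
We write $A_j=\{t:D_{tj}=1\}$ for the patients with disease $j$, and $S_j=\{i:W_{ij}\ne0\}$ for its symptoms.

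\subsection{The algorithm in brief}

If the sets $A_j$ were known, we could estimate $W_{ij}$ by comparing how often symptom $i$ is absent inside and outside $A_j$. So the aim is to find these sets. The matrices $D$ and $F$ play the same role in \eqref{eq:Z}, and the next definition lets us use this symmetry.

\begin{definition}[Source]\label{def:source}
Let $U\in[0,1]^{I\times m}$ be fixed. Let $V_1,\dots,V_m\in[0,1]$ be independent, with $\Pr[V_j\neq0]\le\tau<1$. The \emph{source} $(U,V)$, of sparsity $\tau$, outputs $z\in\{0,1\}^I$ whose coordinates are independent given $V$, with $\Pr[z_x=1\mid V]=\prod_j(1-U_{xj}V_j)$. For $J\subseteq I$ put $z_J=\prod_{x\in J}z_x$ and $q_J=\E z_J$. For nonempty $T\subseteq I$ put
\[
\pmi(T)=\sum_{J\subseteq T}(-1)^{|J|}\log q_J .
\]
Let $c(T)$ be the number of $j$ with $U_{xj}\ne0$ for all $x\in T$. Let $b(T)$ be the number of $j$ with $U_{xj}\neq0$ for some $x\in T$.
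\end{definition}

For $|T|=2,3$ this is the PMI of~\cite{AGMR}. The estimate $\wh\pmi(T)$ replaces each $q_J$ by its empirical value $\hat q_J$, and is set to $0$ if one of these vanishes.

The matrix $Z$ can be read in two directions. Given $W$, its rows are $N$ independent draws from the source $(F,d)$, of sparsity $\rho$. This defines the PMI of a set of \emph{symptoms}. Given $D$, its columns are $n$ independent draws from the source $(D,F^1)$, of sparsity $p$. This defines the PMI of a set of \emph{patients}. Because $D$ is binary, the second quantity has a very simple form.

\begin{proposition}[PMI of patients]\label{prop:patients}
For every $D$ and every set $T$ of $r$ patients,
\[
\pmi(T)=\gamma_r\,c(T),\qquad c(T)=|\{j:T\subseteq A_j\}|,
\]
where $\gamma_r$ depends only on $r$, $p$ and $\mathcal D$. Put $\gamma_*=e^{-9\nu_u}\mu_0^r/5$. If $r=3$, or if $p\le(\mu_0/2)^r/2$, then $\gamma_r\ge\gamma_*p$.
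\end{proposition}

Thus the PMI tells us whether some disease is shared by all the patients in $T$. Its accuracy is governed by the number of symptoms. Patients are needed only so that each disease occurs about $\log n$ times. Two difficulties remain.

\medskip\noindent\emph{Difficulty 1:} The signal has size $p$, which may be as small as $(\log n)/n$. It can be far below the error of the individual frequencies $\hat q_J$.

\medskip\noindent\emph{Difficulty 2:} When patients have more than about $\sqrt n$ diseases, $n$ symptoms may be too few to run the test, and collecting more patients does not make it more accurate.

\subsection{Estimating the PMI from few draws}

The first difficulty is resolved by cancellation among the errors in the alternating sum.

\begin{lemma}\label{lem:estimate}
Take $M$ independent draws from a source of sparsity $\tau$. Let $|T|=r$ and $L\ge1$, and suppose that
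\[
\kappa:=\frac{L}{q_T^4\,M}\Big(\frac1\tau+b(T)^2\Big)\le\frac14 .
\]
Then with probability $1-O_r(e^{-L})$,
\[
|\wh\pmi(T)-\pmi(T)|\le O_r(1)\cdot\tau\sqrt{\kappa\,(1+c(T))}.
\]
Moreover, $q_T\ge\prod_{x\in T}q_{\{x\}}$ for every source.
\end{lemma}

For patients, $M=n$ and $b(T)$ is about $\rho m$, so the lemma asks for $n\gg(\rho m)^2$. For symptoms, $M=N$ and $b(T)$ is about $pm$, so it asks for $N\gg(pm)^2$. The second condition can always be met by taking more samples.

\subsection{Returning to the symptoms}

To handle the second difficulty we therefore use the PMI of symptoms. The following is the expansion of~\cite{AGMR}, written for every order.

\begin{proposition}[PMI of symptoms]\label{prop:symptoms}
Let $\rho\le1/3$, let $T$ be a set of $r$ symptoms, and put $\Phi(T)=\sum_j\prod_{i\in T}F_{ij}$. Then $\pmi(T)=(1+O_r(\rho))\,\rho\,\Phi(T)$.
\end{proposition}

The term $O_r(\rho)$ is the systematic error that limits the accuracy in~\cite{AGMR}. We use the proposition only to find the columns of $F$ to constant accuracy. That is enough to classify every patient correctly, so this error never reaches the final estimate. The three statements of this section are proved in Appendices~\ref{a:pmi} and~\ref{a:estimate}.

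\section{Main Algorithms and Results}\label{s:main}

Fix an integer $K\ge1$ and a number $\delta\in(0,1/8]$. Put
\[
\Gamma=C_1e^{C_0\lambda}.
\]
Here $C_0$ depends only on $K$ and $\delta$, and $C_1$ is any constant that is large enough in terms of $K,\delta,\nu_l,\nu_u$. Implicit constants may depend on these four parameters but not on $C_1$, and $n$ is always large enough. For an accuracy $\epsilon\in(0,1]$ we assume
\begin{equation}\label{eq:assume}
m,\ 1/\rho,\ 1/\epsilon\le n^K,\qquad \rho(1+\lambda)\log n\le1,\qquad pn\ge\Gamma^2\log n .
\end{equation}
The parameters fall into one of three cases.
\begin{itemize}
\item[(A)] $\rho\le m^{-\delta}$ and $\Gamma(\rho m)^2\log n\le n$.
\item[(B)] Case (A) fails, but $\rho\le m^{-\delta}$ and $\rho pm\le n^{-\delta}$.
\item[(C)] Both (A) and (B) fail.
\end{itemize}
The algorithm is told $m,\rho,p,\Gamma$ and the fixed parameters, but not $\mathcal D$. When $\rho pm$ is bounded, $\Gamma$ can simply be taken to be a large constant.

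\begin{algorithm}[ht]
\caption{Learning a noisy-or network by recovering its hidden variables}\label{alg:main}
\textbf{Input:} the matrix $Z$ and an accuracy $\epsilon$. \quad\textbf{Output:} an estimate $\wh W$.
\begin{enumerate}
\item Compute sets $\wh A_1,\dots,\wh A_m$, by Algorithm~\ref{alg:patients} in cases (A) and (B), and by Algorithm~\ref{alg:symptoms} in case (C).
\item Let $\bar z^{\,1}_{ij}$ be the average of $Z_{ti}$ over $t\in\wh A_j$, and let $\bar z^{\,0}_{ij}$ be its average over $t\notin\wh A_j$.
\item \textbf{Return} $\wh W_{ij}=\big(\log(\bar z^{\,0}_{ij}/\bar z^{\,1}_{ij})-\epsilon/2\big)_+$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $W$ be drawn from the random model of Section~\ref{s:intro}, and assume \eqref{eq:assume}. Let $N\le n^{5K}$ satisfy
\begin{equation}\label{eq:N}
N\ \ge\ \frac{C_1e^{\lambda}\log n}{\rho\epsilon^2}\ +\
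\begin{cases}0&\text{in cases (A) and (B)},\\[2pt]
\Gamma\big((pm)^2+1/\rho\big)\log^3n&\text{in case (C)}.\end{cases}
\end{equation}
Algorithm~\ref{alg:main} runs in polynomial time. With probability $1-O(1/n)$ over $W$ and the samples, after a permutation of the diseases, every $j\in[m]$ satisfies
\[
\wh A_j=A_j,\qquad \norm{\wh W_j-W_j}_\infty\le\epsilon,\qquad
\norm{\wh W_j-W_j}_2\le\epsilon\sqrt{2pn}=O(\epsilon)\norm{W_j}_2 .
\]
\end{theorem}

By \eqref{eq:assume}, the right side of \eqref{eq:N} is less than $n^{5K}$. Surplus samples can be discarded. For bounded load, which is the setting of~\cite{AGMR}, the bound simplifies.

\begin{corollary}\label{cor:linear}
Assume \eqref{eq:assume} and $\rho pm=O(1)$. Then $\wt O(1/(\rho\epsilon^2)+m^2/n+m^{2\delta})$ samples suffice. If $\rho=\Theta(1/m)$, then $O(m\log n/\epsilon^2)$ samples suffice.
\end{corollary}

The first term of \eqref{eq:N} is needed by every method, including the factor $e^\lambda$.

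\begin{theorem}[Statistical lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $p\le1/3$, $m\le n^K$, $pn\ge C_1\log n$ and $\epsilon\le1/50$. Let $\mathcal D$ be uniform on $\{1,1+20\epsilon\}$. Consider any estimator that sees both $Z$ and $D$, and measure its error up to a permutation of the columns.
\begin{itemize}
\item[(a)] If $N\le ce^\lambda/(\rho\epsilon^2)$, it attains $\ell_2$ error at most $\epsilon\sqrt{2pn}$ in all columns with probability at most $1/2$.
\item[(b)] If $N\le ce^\lambda\log(pn)/(\rho\epsilon^2)$, it attains error at most $\epsilon$ in all entries with probability at most $1/2$.
\end{itemize}
\end{theorem}

In particular, polynomially many samples can suffice only when $\rho pm=O(\log n)$. For $pn\ge n^{\Omega(1)}$, the last condition in \eqref{eq:assume} is therefore the right restriction on the load, up to a constant factor.

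For the second term of \eqref{eq:N} we use the bipartite planted clique conjecture; see Brennan and Bresler~\cite[Conjecture~2.3]{BB}. We need only the following form.

\begin{conjecture}\label{conj}
Let $N$ and $n$ be polynomially related, and let $k_1=o(\sqrt N)$ and $k_2=o(\sqrt n)$. No randomized polynomial-time test distinguishes, with error probability $o(1)$, a uniform matrix in $\{0,1\}^{N\times n}$ from one in which a uniformly random $k_1\times k_2$ submatrix has been overwritten with ones.
\end{conjecture}

\begin{theorem}[Computational lower bound]\label{thm:hard}
Fix rational numbers $\alpha,\xi,w>0$ and $\beta\in(1/2,1)$. Let $\rho=n^{-\alpha}$, $p=n^{-\beta}$ and $m=\lceil(2\alpha+2)\log n/(\rho p)\rceil$, and let $\mathcal D$ be the point mass at $w$. Consider the task of recovering all columns with $\ell_2$ error at most $w\sqrt{pn}/10$, with probability $1-o(1)$, in polynomial time.
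\begin{itemize}
\item[(a)] Under Conjecture~\ref{conj}, $(pm)^2n^{-\xi}$ samples do not suffice.
\item[(b)] If $w$ is small enough in terms of $\alpha,\beta,\xi$, then Theorem~\ref{thm:main} applies and $(pm)^2n^{\xi}$ samples suffice.
\end{itemize}
\end{theorem}

Here $\rho m=\Theta(n^\beta\log n)$. So the hard instances begin at $\rho m\approx\sqrt n$, where case (A) ends.

Sections~\ref{s:patients} and~\ref{s:symptoms} show that Step~1 of Algorithm~\ref{alg:main} returns the sets $A_j$. Appendix~\ref{a:final} analyzes Steps~2 and~3, and Appendix~\ref{a:lower} proves the lower bounds.

We use the following conventions. The algorithm examines sets of size at most
$\bar r=(\lceil1/\delta\rceil+1)\lceil2/\delta\rceil+5K+2$. Put
\[
a=6K\bar r+1,\qquad L=a\log n,\qquad C_0=2e^{8\bar ra}.
\]
Every union bound in the analysis is over $O(n^{a-1})$ events of probability $O(e^{-L})$, and ``w.h.p.'' means with probability $1-O(1/n)$. From \eqref{eq:assume} and \eqref{eq:N},
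\begin{equation}\label{eq:basic}
\Gamma\le\sqrt n,\qquad\lambda\le\log n,\qquad \min(pn,\rho N)\ge C_1\log n .
\end{equation}
The next lemma is proved in Appendix~\ref{a:random}. Its first list concerns only $D$ and its second only $W$. We may therefore fix one matrix satisfying its list and still treat the other as random.

\begin{lemma}\label{lem:random}
Let $k_t=\sum_jD_{tj}$ and $y_t=\E[Z_{ti}\mid D]=(1-p\mu)^{k_t}$. Let $x_i=\E[Z_{ti}\mid W]=\prod_j(1-\rho F_{ij})$. In the setting of Theorem~\ref{thm:main}, w.h.p.\ the following hold for all $t,i,j$ and all $h\le\bar r$.
\begin{itemize}
\item[(D1)] The sets $A_j$ are distinct, $|A_j|\ge\rho N/2$, and $k_t\le2\rho m+2L$.
\item[(D2)] $y_t^{-4\bar r}\le Q$, where $Q=e^{C_0\lambda/2}n^p$.
\item[(D3)] If $m\rho^h\le1/2$, some $h$-subset of $A_j$ lies in no other $A_{j'}$, and any $h$ patients share at most $3L$ diseases.
\end{itemize}
\begin{itemize}
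\item[(W1)] $|S_j|\le2pn$, at least $\mu_0pn/4$ symptoms have $F_{ij}\ge\mu_0/2$, and each symptom has at most $2pm+2L$ parents.
\item[(W2)] $x_i\gtrsim e^{-\lambda}$.
\item[(W3)] If $mp^h\le1/2$, some $h$-subset of $\{i:F_{ij}\ge\mu_0/2\}$ lies in no other $S_{j'}$, and any $h$ symptoms share at most $3L$ parents.
\end{itemize}
\end{lemma}

\section{Finding the Diseases by Comparing Patients}\label{s:patients}

This section treats cases (A) and (B). We first assume a perfect test for a shared disease, and then construct one. Let $h$ be the least integer $h\ge2$ with $m\rho^h\le1/2$. Since $\rho\le\min(m^{-\delta},1/2)$, we have $h\le\lceil1/\delta\rceil+1$.

\begin{algorithm}[ht]
\caption{Clustering the patients}\label{alg:patients}
\begin{enumerate}
\item In case (A), let $r=h+1$. Accept a set $T$ of $r$ patients if $\wh\pmi(T)>\gamma_*p/3$.

In case (B), let $r=h\lceil2/\delta\rceil$. Accept a set $T$ of $r$ patients if at least $\mu_0^rpn/2$ symptoms are present in all of them.
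\item For each $(r-1)$-set $T$ that lies in an accepted set, let $A(T)$ be the union of the accepted sets containing $T$.
\item \textbf{Return} the distinct inclusion-minimal sets among the $A(T)$.
\end{enumerate}
\end{algorithm}

\subsection{Warm-up: clustering with a perfect test}

Call Step~1 \emph{perfect} if it accepts exactly the $r$-sets $T$ with $c(T)\ge1$.

\begin{lemma}\label{lem:cluster}
If (D1) and (D3) hold and Step~1 is perfect, Algorithm~\ref{alg:patients} returns $A_1,\dots,A_m$.
\end{lemma}
\begin{proof}
Each $A_j$ has at least $r$ elements. So $A(T)$ is the union of those $A_j$ that contain $T$, and in particular it contains some $A_j$. Since $m\rho^{r-1}\le1/2$, each $A_j$ has an $(r-1)$-subset $T_j$ lying in no other $A_{j'}$. Hence $A(T_j)=A_j$, and no $A_j$ is contained in another. The minimal sets are therefore exactly the $A_j$.
\end{proof}

\subsection{Testing for a shared disease}

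In the next two proofs we fix $D$ satisfying (D1)--(D3). The columns of $Z$ are then independent and identically distributed.

\begin{lemma}\label{lem:A}
In case (A), Step~1 is perfect w.h.p.
\end{lemma}
\begin{proof}
We first check that $\gamma_r\ge\gamma_*p$. If $h=2$, then $r=3$. If $h\ge3$, then $m\rho^2>1/2$, and so
\[
p=\frac{\rho\lambda}{\mu\, m\rho^2}\le\frac{2\rho\lambda}{\mu_0}\le\frac{2}{\mu_0\log n}.
\]
Proposition~\ref{prop:patients} applies in both situations.

Now apply Lemma~\ref{lem:estimate} with $M=n$ and $\tau=p$. We have $q_T^{-4}\le\prod_{t\in T}y_t^{-4}\le Q$ and $b(T)\lesssim\rho m+\log n$. Therefore
\[
\kappa\lesssim\frac{Q\log n}{pn}+\frac{Q(\rho m)^2\log n}{n}+\frac{Q\log^3n}{n}.
\]
By \eqref{eq:basic}, $Q\le n^{1/4}n^{1/3}=n^{7/12}$, so the last term is $o(1)$. If $p\le1/\log n$, then $Q\le e\Gamma/C_1$, and the first two terms are $O(1/C_1)$ by \eqref{eq:assume} and (A). If $p>1/\log n$, then $\rho m=\lambda/(p\mu)\lesssim\log^2n$, and the first two terms are $o(1)$.

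For large $C_1$ it follows that w.h.p.\ every $r$-set satisfies
\[
|\wh\pmi(T)-\gamma_rc(T)|\le\tfrac14\gamma_*p\,(1+c(T)).
\]
So $\wh\pmi(T)\le\gamma_*p/4$ when $c(T)=0$, and $\wh\pmi(T)\ge\gamma_*p/2$ when $c(T)\ge1$.
\end{proof}

When the load is polynomially small, a symptom is rarely shared by coincidence. Counting shared symptoms is then enough, however large $\rho m$ is.

\begin{lemma}\label{lem:B}
In case (B), Step~1 is perfect w.h.p.
\end{lemma}
\begin{proof}
Since (A) fails, $\rho m\ge n^{1/4}/\sqrt{\log n}$. By (D1), every nonempty set $J$ of patients then has $p\,c(J)\le3\rho pm\le3n^{-\delta}$. By (D3), $c(J)\le3L$ when $|J|\ge h$.

Let $\theta_T$ be the probability that a given symptom $i$ is present in all patients of $T$. If $T\subseteq A_j$, then $\theta_T\ge\E F_{ij}^r\ge p\mu_0^r$.

Suppose instead that $c(T)=0$. If $i$ is present throughout $T$, each $t\in T$ has a disease $j(t)$ with $F_{i,j(t)}\neq0$. The fibres of $t\mapsto j(t)$ partition $T$ into $\ell\ge2$ blocks. Distinct diseases are parents of $i$ independently, so
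\[
\theta_T\le\sum_{\{J_1,\dots,J_\ell\}}\ \prod_{u=1}^{\ell}p\,c(J_u),
\]
where the sum is over the $O(1)$ partitions of $T$ with $\ell\ge2$. If some block has size at least $h$, the product is at most $3pL\cdot3n^{-\delta}$. Otherwise $\ell\ge2/\delta$, and the product is at most $3^rn^{-2}$. As $p\ge1/n$, this gives $\theta_T=o(p)$.

The number of symptoms present throughout $T$ is $\mathrm{Bin}(n,\theta_T)$. Since $pn\ge C_1\log n$, the bound \eqref{eq:chernoff} shows that w.h.p.\ it is on the correct side of $\mu_0^rpn/2$ for every $T$.
\end{proof}

\section{Finding the Diseases by Comparing Symptoms}\label{s:symptoms}

This section treats case (C). We first find rough copies of the columns of $F$, and then use them to classify the patients. The constants are now
\[
h=5K+1,\qquad\phi=(\mu_0/2)^h,\qquad\zeta=\mu_0^2/100,\qquad\eta=\zeta\mu_0^2/24 .
\]

\begin{algorithm}[ht]
\caption{Classifying the patients from rough columns}\label{alg:symptoms}
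\begin{enumerate}
\item Compute $\wh\Phi=\wh\pmi/\rho$ on all sets of $h$ or $h+1$ symptoms. Call an $h$-set $T$ a \emph{seed} if $\wh\Phi(T)\ge\phi/2$.
\item For each seed, let $u_T(i)=\big(\wh\Phi(T\cup\{i\})/\wh\Phi(T)-\eta\big)_+$ for $i\notin T$, and $u_T(i)=0$ for $i\in T$.
\item Keep the seeds with $\norm{u_T}_2^2\ge\max_{T'}\norm{u_{T'}}_2^2-11\eta pn$. For these, put $w_T=(u_T-\zeta)_+$.
\item \textbf{Return} the distinct sets $\{t:R_T(t)<1-\mu_0/3\}$ over the kept seeds $T$, where
\[
R_T(t)=\frac{n\,\inner{w_T,Z^t}}{\norm{w_T}_1\norm{Z^t}_1}.
\]
\end{enumerate}
\end{algorithm}

In case (C) the graph is necessarily sparse:
\begin{equation}\label{eq:sparse}
p\le1/\log n\qquad\text{and}\qquad mp^h\le1/2 .
\end{equation}
Indeed, suppose first that $\rho>m^{-\delta}$. Then \eqref{eq:assume} gives $(1+\lambda)\log n<m^\delta$. So $m\ge\log^8n$ and $p=\lambda/(\mu\rho m)\le m^{2\delta-1}/\mu_0\le m^{-1/2}$. If instead $\rho\le m^{-\delta}$, the failure of (A) gives $\rho m\ge n^{1/4}/\sqrt{\log n}$, and so $p\le n^{-1/5}$. Either way \eqref{eq:sparse} follows.

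\subsection{Rough recovery of the columns}

Each seed yields a convex combination of the columns of $F$. The columns are nearly orthogonal and have nearly equal lengths. So the longest combinations are close to single columns.

\begin{lemma}\label{lem:rough}
In case (C), w.h.p.\ every kept seed $T$ has a disease $j$ such that
\begin{equation}\label{eq:sandwich}
0\le w_T\le F_j,\qquad\text{and}\qquad w_T(i)\ge F_{ij}-2\zeta\quad\text{for all }i\notin T .
\end{equation}
Every disease arises in this way from some kept seed.
\end{lemma}
\begin{proof}
Put $\sigma=pn\,\E\wt F^2\ge\mu_0^2pn$. By \eqref{eq:chernoff}, \eqref{eq:basic} and \eqref{eq:sparse}, w.h.p.\ all $j\ne j'$ satisfy
\begin{equation}\label{eq:gram}
\big|\norm{F_j}_2^2-\sigma\big|\le\eta pn,\qquad \inner{F_j,F_{j'}}\le2p^2n+2L\le\eta pn .
\end{equation}
Fix $W$ satisfying \eqref{eq:gram} and (W1)--(W3).

Apply Lemma~\ref{lem:estimate}, with $M=N$ and $\tau=\rho$, to a set $T$ of $h$ or $h+1$ symptoms. Here $q_T^{-4}\lesssim e^{4\bar r\lambda}$, $c(T)\le3L$ and $b(T)\lesssim pm+\log n$. Using $\log n\le1/\rho$ and \eqref{eq:N},
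\[
\kappa(1+c(T))\lesssim\frac{e^{4\bar r\lambda}\big((pm)^2+1/\rho\big)\log^3n}{N}\le\frac1{C_1}.
\]
Combine this with Proposition~\ref{prop:symptoms}. For any prescribed constant $\eta'>0$, if $C_1$ is large then w.h.p.\ all these sets satisfy
\[
|\wh\Phi(T)-\Phi(T)|\le\eta'(1+\Phi(T)).
\]
Take $\eta'$ to be a small multiple of $\eta\phi$. Then every $h$-set with $\Phi(T)\ge\phi$ is a seed, and every seed has $\Phi(T)\ge\phi/4$.

For a seed $T$, define
\[
\omega_j=\frac{\prod_{i\in T}F_{ij}}{\Phi(T)},\qquad v_T=\sum_j\omega_jF_j .
\]
The weights $\omega_j$ sum to one, and $v_T(i)=\Phi(T\cup\{i\})/\Phi(T)\le1$ for $i\notin T$. The numerator and denominator are both estimated to within $\eta'(1+4/\phi)\Phi(T)$. So the ratio is estimated to within $\eta$, and
\begin{equation}\label{eq:u}
0\le u_T\le v_T,\qquad u_T(i)\ge v_T(i)-2\eta\quad(i\notin T).
\end{equation}
By \eqref{eq:gram}, every seed satisfies
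\begin{equation}\label{eq:upper}
\norm{u_T}_2^2\le\norm{v_T}_2^2\le\sigma\sum_j\omega_j^2+\eta pn\le\sigma\max_j\omega_j+\eta pn .
\end{equation}

For each $j$, (W3) provides an $h$-set $T_j$ with $\Phi(T_j)\ge\phi$ and $v_{T_j}=F_j$. By \eqref{eq:u},
\[
\norm{u_{T_j}}_2^2\ge\norm{F_j}_2^2-4\eta|S_j|-h\ge\sigma-10\eta pn .
\]
The maximum in Step~3 thus lies between $\sigma-10\eta pn$ and $\sigma+\eta pn$. Hence every $T_j$ is kept, and every kept seed has $\norm{u_T}_2^2\ge\sigma-21\eta pn$.

By \eqref{eq:upper}, a kept seed has some $j$ with $1-\omega_j\le22\eta/\mu_0^2$. Since $\norm{v_T-F_j}_\infty\le1-\omega_j$, we get $|u_T(i)-F_{ij}|\le24\eta/\mu_0^2=\zeta$ for $i\notin T$. This implies \eqref{eq:sandwich}.
\end{proof}

\subsection{Exact recovery of the hidden variables}

The vector $w_T$ depends on all the data. However, \eqref{eq:sandwich} bounds $\inner{w_T,Z^t}$ above and below by sums that do not involve $w_T$. So no fresh samples are needed.

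\begin{lemma}\label{lem:C}
In case (C), w.h.p.\ Algorithm~\ref{alg:symptoms} returns $A_1,\dots,A_m$.
\end{lemma}
\begin{proof}
Fix $D$ satisfying (D1) and (D2), and let $W$ be random. The pairs $(F^i,Z_i)$ are then independent over $i$. By \eqref{eq:Z},
\[
\E Z_{ti}=y_t,\qquad \E[\mathbf 1_{i\in S_j}Z_{ti}]\le\frac{py_t}{1-p\mu}\le\frac32py_t,\qquad \E[F_{ij}Z_{ti}]=p\mu y_t\,\chi_{tj}.
\]
Here $\chi_{tj}=1$ for $t\notin A_j$, while for $t\in A_j$,
\[
0\le\chi_{tj}=\frac{1-\E\wt F^2/\mu}{1-p\mu}\le\frac{1-\mu}{1-p\mu}\le1-\frac23\mu_0 .
\]
By \eqref{eq:sparse}, $1/y_t\le Q\le e\Gamma/C_1$, so $pny_t\ge C_1\log n$. Thus \eqref{eq:chernoff} gives, w.h.p.\ for all $t$ and $j$,
\begin{gather*}
\norm{Z^t}_1=(1\pm\zeta)ny_t,\qquad\norm{F_j}_1=(\mu\pm\zeta)pn,\\
\inner{F_j,Z^t}=(\mu\chi_{tj}\pm\zeta)pny_t,\qquad\sum_{i\in S_j}Z_{ti}\le2pny_t .
\end{gather*}
By a union bound, these estimates hold w.h.p.\ together with Lemmas~\ref{lem:random} and~\ref{lem:rough}.

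Let $T$ be a kept seed and $j$ its disease. By \eqref{eq:sandwich},
\[
0\le\inner{F_j-w_T,Z^t}\le2\zeta\sum_{i\in S_j}Z_{ti}+h\le5\zeta pny_t .
\]
In the same way, $0\le\norm{F_j}_1-\norm{w_T}_1\le5\zeta pn$. Therefore
\[
R_T(t)=\frac{\mu\chi_{tj}\pm6\zeta}{(\mu\pm6\zeta)(1\pm\zeta)}=\chi_{tj}\pm\frac{14\zeta}{\mu}.
\]
Since $14\zeta/\mu<\mu_0/3$, the set obtained from $T$ is $A_j$. Every disease occurs, and the $A_j$ are distinct.
\end{proof}

\section{Conclusions}

In cases (A) and (B), a random noisy-or network can be learned in polynomial time from essentially as few samples as if its diseases were observed. For bounded load, $m\le n$ and $\rho\ge1/m$, the number of samples is nearly linear in $m$ in all three cases.

Some questions remain. Our computational lower bound uses $\rho pm=\Theta(\log n)$, and we do not know whether the term $(pm)^2$ is necessary at constant load. We have not optimized the constants or the exponent of the running time. Finally, reading symptoms as samples relies on the randomness of $W$. Our results therefore do not cover the deterministic weight matrices that~\cite{AGMR} also treat.

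\appendix

\section{Formal expressions for the PMI}\label{a:pmi}

For any source, independence of the $V_j$ gives
\begin{equation}\label{eq:q}
q_J=\prod_{j=1}^m\E\prod_{x\in J}(1-U_{xj}V_j).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:patients}]
Let $\psi(x)=\log\E e^{-xW_{11}}$. By \eqref{eq:q}, $\log q_J=\sum_j\psi(|J\cap A_j|)$. If some $t\in T$ is outside $A_j$, the contributions of $j$ to the terms $J$ and $J\cup\{t\}$ of $\pmi(T)$ cancel, for every $J\subseteq T\setminus\{t\}$. If $T\subseteq A_j$, the contribution of $j$ is
\[
\gamma_r=\sum_{\ell=0}^r(-1)^\ell\binom r\ell\psi(\ell).
\]
This proves the identity.

We have $\psi(\ell)=\log\big(1-p+p\,\E(1-\wt F)^\ell\big)=p\,\E(1-\wt F)^\ell-p\pm p^2$. By the binomial theorem and Jensen's inequality,
\[
\gamma_r\ge p\,\E\wt F^r-2^rp^2\ge p\mu_0^r-2^rp^2 .
\]
This is at least $p\mu_0^r/2$ when $p\le(\mu_0/2)^r/2$.

Now let $r=3$ and $p\le1/3$. Then $\gamma_3=-\int_{[0,1]^3}\psi'''(x_1+x_2+x_3)\,dx_1dx_2dx_3$. For $x\in[0,3]$, let $m_1,m_2,m_3$ be the first three moments of $W_{11}$ after its law is reweighted by $e^{-xW_{11}}$ and normalized. Then $-\psi'''(x)=m_3-3m_1m_2+2m_1^3$.

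The reweighted variable is nonzero with probability at most $p$. The association inequality, applied conditionally on its being nonzero, gives $m_1m_2\le pm_3$. Also $m_\ell\ge e^{-3\nu_u}p\,\E\wt W^\ell\ge e^{-3\nu_u}p\mu_0^\ell$. Hence
\[
-\psi'''(x)\ge(1-3p)m_3+2m_1^3\ge e^{-9\nu_u}\mu_0^3\,p\,(1-3p+2p^2)\ge\tfrac29e^{-9\nu_u}\mu_0^3\,p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:symptoms}]
Put $\bar\rho=\rho/(1-\rho)\le1/2$. The $j$th factor of \eqref{eq:q} is $(1-\rho)\big(1+\bar\rho\prod_{i\in J}(1-F_{ij})\big)$. The factor $1-\rho$ cancels in the alternating sum. Expanding the logarithm gives
\[
\pmi(T)=\sum_{\ell\ge1}\frac{(-1)^{\ell+1}\bar\rho^{\,\ell}}{\ell}\sum_j\prod_{i\in T}\big(1-(1-F_{ij})^\ell\big).
\]
The first term is $\bar\rho\,\Phi(T)$. Since $0\le1-(1-f)^\ell\le\ell f$ on $[0,1]$, the other terms have total absolute value at most $\Phi(T)\sum_{\ell\ge2}\ell^{r-1}\bar\rho^{\,\ell}=O_r(\rho^2)\Phi(T)$.
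\end{proof}

\section{Sample complexity of the PMI estimator}\label{a:estimate}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Each $1-U_{xj}V_j$ is a nonnegative, nonincreasing function of $V_j$. So the last assertion follows from \eqref{eq:q} and the association inequality.

Write $b=b(T)$ and $c=c(T)$, and let $\Delta_J=\hat q_J/q_J-1$ for $J\subseteq T$. Note that $q_J\ge q_T$. By Hoeffding's inequality, with probability $1-O_r(e^{-L})$ all $J$ satisfy
\[
\Delta_J^2\le L/(q_T^2M)\le\tau\kappa\le1/4 .
\]
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$,
\[
\wh\pmi(T)-\pmi(T)=\sum_{J\subseteq T}(-1)^{|J|}\Delta_J\ \pm\ 2^r\tau\kappa .
\]
The sum on the right is the empirical average of
\[
g(z)=\sum_{J\subseteq T}(-1)^{|J|}z_J/q_J .
\]
This function has mean zero and satisfies $|g|\le2^r/q_T$. We bound its variance by considering two events.

If $z$ vanishes on all of $T$, then $g(z)=1$. This requires that at least two of the $b$ relevant variables $V_j$ be nonzero, or that one of the $c$ common variables be nonzero. So its probability is at most $\tau^2b^2+\tau c$.

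Otherwise $\sum_J(-1)^{|J|}z_J=\prod_{x\in T}(1-z_x)=0$. Subtracting this sum from $g$ gives
\[
|g(z)|\le\sum_J(1/q_J-1)\le2^r(1-q_T)/q_T\le2^r\tau b/q_T .
\]
The last step holds because $z_T=1$ whenever all $b$ relevant variables vanish.

Hence $\E g^2\le O_r(1)(\tau c+\tau^2b^2/q_T^2)$, and so $\E g^2\cdot L/M\le O_r(1)\,\tau^2\kappa(1+c)$. Also $L/(q_TM)\le\tau\kappa$. By Bernstein's inequality, the empirical average of $g$ is $O_r(\tau\sqrt{\kappa(1+c)})$ except with probability $2e^{-L}$.
\end{proof}

\section{Properties of the random model}\label{a:random}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
\emph{(D1) and (W1).} Since $\wt F\le1$ has mean at least $\mu_0$, we have $\Pr[\wt F\ge\mu_0/2]\ge\mu_0/2$. The size bounds now follow from \eqref{eq:chernoff} and \eqref{eq:basic}. For $j\ne j'$, $\Pr[A_j=A_{j'}]\le(1-\rho)^N\le e^{-L}$.

\emph{(D2).} Let $\theta=8\bar ra$. By convexity, $e^{\theta\mu}-1\le\mu e^\theta$, and so $\E e^{\theta\mu k_t}\le\exp(\rho m\mu e^\theta)$. By Markov's inequality, $\theta\mu k_t\le\rho m\mu e^\theta+L$ except with probability $e^{-L}$. Multiplying by $p/a$ gives
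\[
8\bar r\,p\mu k_t\le e^\theta\lambda+p\log n=\log Q .
\]
Finally, $y_t\ge e^{-2p\mu k_t}$.

\emph{(W2).} We use $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$, then \eqref{eq:chernoff}, and then \eqref{eq:assume}:
\[
-\log x_i\le(1+\rho)\,\rho\sum_jF_{ij}\le(1+\rho)\big(\lambda+\sqrt{2L\rho\lambda}+\rho L\big)=\lambda+O(1).
\]

\emph{(D3) and (W3).} Condition on a value of $A_j$ of size at least $\rho N/2$, and choose $\lfloor\rho N/(2h)\rfloor$ disjoint $h$-subsets of it. Each lies in some other $A_{j'}$ with probability at most $m\rho^h\le1/2$. These events are independent, so they all occur with probability at most $e^{-L}$. The number of diseases shared by $h$ given patients is binomial with mean at most $1/2$. By \eqref{eq:chernoff} it is at most $3L$ w.h.p. The proof of (W3) is the same, conditioning on $W_j$ and using its $\mu_0pn/4$ large entries.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:linear}}\label{a:final}

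\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm enumerates sets of at most $\bar r$ patients or symptoms, so it runs in polynomial time. By Lemmas~\ref{lem:cluster}, \ref{lem:A}, \ref{lem:B} and~\ref{lem:C}, Step~1 returns the sets $A_j$ w.h.p. It is therefore enough to analyze Steps~2 and~3 with the true sets, and to take a union bound.

Fix $W$ satisfying (W1) and (W2), and fix $i$ and $j$. Put $x=\prod_{j'\ne j}(1-\rho F_{ij'})$, so that $x\ge x_i\gtrsim e^{-\lambda}$. The four binomial counts
\[
|A_j|,\qquad N-|A_j|,\qquad\sum_{t\in A_j}Z_{ti},\qquad\sum_{t\notin A_j}Z_{ti}
\]
have means $\rho N$, $(1-\rho)N$, $\rho Nxe^{-W_{ij}}$ and $(1-\rho)Nx$. Each mean is $\gtrsim\rho Ne^{-\lambda}\ge C_1\log n/\epsilon^2$. By \eqref{eq:chernoff}, w.h.p.\ all these counts are within a factor $e^{\pm\epsilon/8}$ of their means. Then $\log(\bar z^{\,0}_{ij}/\bar z^{\,1}_{ij})=W_{ij}\pm\epsilon/2$, and so
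\[
(W_{ij}-\epsilon)_+\le\wh W_{ij}\le W_{ij}.
\]
In particular $\wh W_j$ vanishes outside $S_j$, which gives $\norm{\wh W_j-W_j}_2\le\epsilon\sqrt{2pn}$. Finally, $\norm{W_j}_2\ge\norm{F_j}_2\gtrsim\sqrt{pn}$ by (W1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Here $\Gamma$ is bounded and $pm=O(1/\rho)$. In case (C), either $1/\rho<m^\delta$ or $1/\rho^2<\Gamma m^2\log n/n$. So $(pm)^2=\wt O(m^{2\delta}+m^2/n)$. If $\rho=\Theta(1/m)$, then $m\to\infty$ by \eqref{eq:assume}, and we are in case (A).
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Theorem~\ref{thm:hard}}\label{a:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Reveal $D$, the support $S_1$, and the columns $W_2,\dots,W_m$. What remains unknown is one uniform bit for each $i\in S_1$, which says whether $W_{i1}$ is $1$ or $1+20\epsilon$. With probability $1-o(1)$ we have $pn/2\le|S_1|\le2pn$, and $|S_1\setminus S_j|\ge pn/2$ for all $j\ge2$. Assume this.

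We first turn a successful estimate into a guess for the bits. Restrict all columns to $S_1$. Under either notion of success, each estimated column is then within $\epsilon\sqrt{2pn}$ of its true column in $\ell_2$. The estimate of $W_1$ is within $21\epsilon\sqrt{2pn}$ of the all-ones vector. Every other estimated column is at distance at least $\sqrt{pn/2}-\epsilon\sqrt{2pn}$ from that vector, which is larger. So we pick the estimated column closest to the all-ones vector and round it to $\{1,1+20\epsilon\}$. Each wrong bit costs an error of at least $10\epsilon$. Hence success in (a) gives at most $pn/50$ wrong bits, and success in (b) gives none.

Given the revealed information, bit $i$ affects only the column $Z_i$. Let $y_{ti}=\prod_{j\ge2}(1-D_{tj}F_{ij})$. The divergence between the two possible laws of $Z_i$ is
\[
\KL_i=\sum_{t\in A_1}\KL\big(\Ber(y_{ti}e^{-1-20\epsilon})\,\big\|\,\Ber(y_{ti}e^{-1})\big)\le400\epsilon^2\sum_{t\in A_1}y_{ti}.
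\]
Given only $S_1$, its expectation is at most
\[
400\epsilon^2\rho N(1-\rho p\mu)^{m-1}\le800\epsilon^2\rho Ne^{-\lambda}=:H .
\]
By Markov's inequality, the average of $\KL_i$ over $S_1$ is at most $4H$ with probability at least $3/4$. On this event, at least $pn/4$ indices have $\KL_i\le8H$.

Given all the data, the bits are still independent. So the number of mistakes of any guess stochastically dominates that of the rule which picks the more likely value of each bit. Given the revealed information, that rule makes independent mistakes. By the Bretagnolle--Huber inequality, their expected number is at least $pn\,e^{-8H}/16$.

Take $c=1/12800$. In (a) we have $8H\le1/2$. The mean is then at least $pn/27$, so there are more than $pn/50$ mistakes with probability $1-o(1)$. In (b) we have $8H\le\frac12\log(pn)$. The mean is then at least $\sqrt{pn}/16$, so there is a mistake with probability $1-o(1)$. In both cases the probability of success is at most $1/4+o(1)$.
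\end{proof}

The model \eqref{eq:model} has no background noise in which to hide a biclique. The reduction below uses the failed activations of the other diseases for this purpose.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
(a) Suppose that a learner exists. Extra samples can be ignored, so we may assume that $\xi<\alpha$ and $N=\lfloor(pm)^2n^{-\xi}\rfloor$. Then $\rho N$ and $pn$ are both $n^{\Omega(1)}$, while $\rho N=o(\sqrt N)$ and $pn=o(\sqrt n)$.

Given $B\in\{0,1\}^{N\times n}$, sample $A_j$ and $S_j$ from the model for $j=2,\dots,m$. Let $\ell_{ti}$ be the number of $j\ge2$ with $(t,i)\in A_j\times S_j$, and put $f=1-e^{-w}$. Draw the entries of $Z$ independently, with
\[
\Pr[Z_{ti}=1]=\begin{cases}
1&\text{if }\ell_{ti}=0,\\
(1-f)^{\ell_{ti}}(1-f)&\text{if }\ell_{ti}\ge1\text{ and }B_{ti}=1,\\
(1-f)^{\ell_{ti}}(1+f)&\text{if }\ell_{ti}\ge1\text{ and }B_{ti}=0 .
\end{cases}
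\]
These are probabilities because $(1-f)(1+f)\le1$. Run the learner on $Z$, and form $\wh S=\{i:\wh W_{ij}>w/2\}$ for each output column $j$. Accept $B$ if, for one of these sets, $|\wh S|\ge pn/2$ and at least $\rho N/2$ rows of $B$ have ones on at least three quarters of $\wh S$.

Suppose that $B$ is uniform. Acceptance requires a $k_1\times k_2$ submatrix of density at least $3/4$, with $k_1\ge\rho N/2$ and $k_2\ge pn/2$. By Hoeffding's inequality, this has probability at most $\sum_{k_1,k_2}N^{k_1}n^{k_2}e^{-k_1k_2/8}=o(1)$.

Now suppose that ones are planted on $A_1\times S_1$, where rows join $A_1$ independently with probability $\rho$ and columns join $S_1$ independently with probability $p$. Given all the sets $A_j$ and $S_j$, the entries of $Z$ are independent. Outside $A_1\times S_1$, averaging over $B_{ti}$ gives $\Pr[Z_{ti}=1]=(1-f)^{\ell_{ti}}$. Inside, the probability is $(1-f)^{\ell_{ti}+1}$ as long as $\ell_{ti}\ge1$. So $Z$ follows \eqref{eq:Z} exactly, unless some entry of $A_1\times S_1$ has $\ell_{ti}=0$. That event has probability at most
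\[
Nn(1-\rho p)^{m-1}\le2Nn\cdot n^{-2\alpha-2}=o(1).
\]
Hence, with probability $1-o(1)$, some output column is within $w\sqrt{pn}/10$ of $W_1$. Its set satisfies $|\wh S\triangle S_1|\le pn/25$. Also $|S_1|\ge0.9pn$ and $|A_1|\ge\rho N/2$ with probability $1-o(1)$, and then the test accepts.

By averaging, there are sizes $k_1\le2\rho N$ and $k_2\le2pn$ such that the test accepts with probability $1-o(1)$ given $|A_1|=k_1$ and $|S_1|=k_2$. Given their sizes, the planted sets are uniform. This contradicts Conjecture~\ref{conj}.

(b) Take $K=\lceil\alpha\rceil+2$, $\delta=1/8$, $\epsilon=w/15$, $\nu_u=w$ and $\nu_l=1-e^{-w^2}$. We have $\lambda\le(2\alpha+3)w\log n$, and $C_0$ does not depend on $w$. So for small $w$ and large $n$, $\Gamma\le n^{\min(\xi/2,\,(1-\beta)/3)}$. Then \eqref{eq:assume} holds. Since $1/\rho\le pm$, the right side of \eqref{eq:N} is at most $(pm)^2n^\xi$. Finally, $\epsilon\sqrt{2pn}\le w\sqrt{pn}/10$.
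\end{proof}

\section{Probability Toolbox}

The first three facts below can be found in~\cite{BLM}, and the last in~\cite[Section~2.4]{Tsy}.

\paragraph{Bernstein's inequality.} Let $X$ be a sum of independent variables, each within $M$ of its mean. Then $|X-\E X|\le\sqrt{2L\operatorname{Var}X}+ML$ except with probability $2e^{-L}$. For summands in $[0,1]$ this gives, with the same probability,
\begin{equation}\label{eq:chernoff}
|X-\E X|\le\sqrt{2L\,\E X}+L,\qquad\text{and hence}\qquad X\le2\E X+2L .
\end{equation}

\paragraph{Hoeffding's inequality.} An average of $M$ independent variables in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2Mx^2}$. The same bound holds for the lower tail.

\paragraph{Association inequality.} If $f$ and $g$ are both nondecreasing or both nonincreasing, and $X$ is a real random variable, then $\E[f(X)g(X)]\ge\E f(X)\,\E g(X)$.

\paragraph{Bretagnolle--Huber inequality.} Any test between two equally likely distributions $P$ and $P'$ errs with probability at least $\frac14e^{-\KL(P\|P')}$. We also use the bound $\KL(\Ber(x)\|\Ber(y))\le(x-y)^2/(y(1-y))$.

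\end{document}
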